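# A Sharp Analysis of Depth versus Selectivity for In-Context Learning with a Hidden Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Arda, Cayci and Eryilmaz (2026) prove that one layer of linear attention or of a fixed-transition state-space model (SSM) incurs $\Omega(\sqrt T)$ Bayes regret in in-context linear regression. Deeper models escape this floor by counting the examples seen so far. We show that the floor holds at every fixed depth once the start of the task is hidden, and we determine its size. For predictors of degree $k$ in the labels, the optimal regret is $(1+o(1))\zeta_k\sqrt T$ up to an additive polylogarithmic term, uniformly in $k$, with $\zeta_k$ in closed form. Consequently, in dimension $p$ and at unrestricted width, both families need depth $\frac{2-4\gamma}{p+2}\log_3T+O(1)$ for regret $T^\gamma$, $0<\gamma<1/2$, and this depth suffices. Softmax attention attains $O(\log T)$ regret at constant depth and width.

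## 1 Introduction

A sequence model must decide how much of its history to trust. Averaging over a long history suppresses noise, but it is slow to register a task that has just begun. Arda et al. (2026) quantify this trade-off through cumulative Bayes regret. They show that one-layer linear attention and one-layer fixed-transition SSMs reduce to stationary aggregation kernels, and that every such kernel pays $\Omega(\sqrt T)$.

On their task, this floor cannot be extended to all depths. The task begins at the first token, so weighting each example by $1/t$ gives logarithmic regret. They obtain this weight by count normalization, and three unnormalized layers also produce it (Lemma 8). Both escapes rely on the position of a token being the age of the task. We remove that coincidence by letting the task begin at an unannounced time.

**Contributions.** We determine how far depth can then lower the floor.

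- **Every fixed depth is a kernel method up to a constant.** Each degree-$k$ predictor pays explicit fractions of the bias and variance of a linear predictor that does not know the route (Theorem 1).
- **The floor has an exact constant at every degree.** We prove a lower bound and a matching construction, including when the degree grows polynomially with $T$ (Theorem 2). This fixes the depth needed for regret $T^\gamma$ to within $O(1)$ layers (Corollary 1).
- **Selectivity is needed for belief maintenance.** At constant depth, softmax or sigmoid gates reduce the regret from order $\sqrt T$ to $O(\log T)$ (Proposition 1). Arda et al. needed these mechanisms only for content addressing.

**Related work.** The stationary floor of Arda et al. concerns one layer. Their multilayer bound for these families concerns addressing among $R$ keys and is informative up to depth $O(\log\log R)$. We borrow their architecture classes, their degree count, and the scalar variational problem behind their floor. Gatmiry et al. (2024) prove worst-case depth lower bounds in terms of the condition number of a noiseless design. Dudley et al. (2026) construct Transformers that approximate Bayesian averaging over an unknown change point, with width growing in the number of candidate times. Our softmax construction has constant width but targets only logarithmic regret.

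Linear methods are known to lose a polynomial factor on signals with jumps (Donoho and Johnstone, 1998; Baby and Wang, 2019). We compute the whole transition between linear and unrestricted predictors for one such problem. Hermite expansions are standard in low-degree estimation (Schramm and Wein, 2022; Sohn and Wein, 2025), and Koehler and Risteski (2018) compare polynomials with thresholding in sparse denoising. Jia and Vijayaraghavan (2026) use the Christoffel function of a random scale at zero to bound low-degree tests. We use that function and its derivative analogue for estimation. Our constructions adapt the window selection of Lepski (1990) and the cumulative-sum test of Page (1954).

## 2 Setup

**Data-generating process.** We use the whitened coordinates of Arda et al. Let $x_s\sim\mathcal N(0,I_p)$, $\epsilon_s\sim\mathcal N(0,\sigma^2)$ and $\theta\sim\mathcal N(0,\Sigma)$ be mutually independent, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)\succ0$ and $\sigma>0$. An independent route $\rho$, with $\rho(s)\le s$, determines the labels

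$$y_s=x_{\rho(s)}^\top\theta+\epsilon_s .$$

At unmatched steps we put $x_{\rho(s)}=0$. The token is $z_t=(x_{t+1},y_t,x_t)$, and $g_t$ predicts $y_{t+1}$ from $z_{1:t}$.

The *hidden-start* route draws $\tau$ uniformly from $\{1,\dots,T\}$, leaves the steps $s<\tau$ unmatched, and sets $\rho(s)=s$ for $s\ge\tau$. Fixing $\tau=1$ gives Case 1 of Arda et al. Their unmatched labels are zero, which would reveal $\tau$. Ours are pure noise.

**Bayes regret.** Define

$$\mathrm{Err}_T(g)=\sum_{t=1}^T\mathbb E\big(g_t-x_{\rho(t+1)}^\top\theta\big)^2 .$$

The cumulative excess squared loss over the Bayes predictor is $\mathrm{Reg}_T(g)=\mathrm{Err}_T(g)-\mathrm{Err}_T(g^{\rm Bayes})$. The regret of a class is the infimum over its members. Constants $C$, and those in $O(\cdot)$, depend only on $p,\Sigma,\sigma$. We write $\ell=\lceil\log_2T\rceil$. The *evidence atoms* are $r_s=x_sy_s$, with $r_s=0$ for $s\le0$.

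### 2.1 Architecture classes

Both families embed tokens into a residual stream, add linear images of the head outputs to it in each of $D$ layers, and read out linearly. Queries $\mathsf q$, keys $\mathsf k$ and values $\mathsf v$ are affine in the layer input.

**Attention.** A head forms scores $\langle\mathsf q_t,\mathsf k_s\rangle+\mathsf p_{t-s}$ over a causal window, with a free positional bias $\mathsf p$. Linear attention uses the scores as weights on the values. Softmax attention may first apply a softmax, in any layer.

**State-space models.** A head applies a causal coordinatewise convolution to its input and then computes
$$h_t=\Phi_th_{t-1}+\mathsf k_t\odot\mathsf v_t,\qquad h_0=0,$$
with output $\mathsf q_t\odot h_t$. A fixed transition is an arbitrary constant matrix. A sigmoid-gated transition is diagonal, with entries that are sigmoids of affine functions of the input.

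Let $\mathcal F_D$ denote either depth-$D$ linear attention or depth-$D$ fixed-transition SSMs. Widths, context lengths, convolution widths and weights are unrestricted, and count normalization is allowed.

**Polynomial predictors.** Let $\mathcal P_k$ consist of the predictors for which each $g_t$ is a polynomial of degree at most $k$ in $y_{1:t}$. The coefficients may be arbitrary measurable functions of $t$ and $x_{1:t+1}$. Thus $\mathcal P_1$ already contains least squares with any forgetting schedule. Lemma 8 gives $\mathcal F_D\subseteq\mathcal P_{3^D}$.

## 3 Belief maintenance with a hidden start

For $k\ge1$, put $j=\lfloor(k-1)/2\rfloor$ and

$$b_k=\binom{j+p/2+1}{j}^{-1}=\Theta\big(k^{-(p+2)/2}\big),\qquad c_k=\binom{j+p/2}{j}^{-1}=\Theta\big(k^{-p/2}\big).$$

**Reduction to kernels.** At $\theta=0$, all routes generate the same data. A predictor's first-order response to a weak signal therefore comes from one set of weights, whatever the route. A polynomial cannot confine the resulting error to a small neighborhood of $\theta=0$.

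**Theorem 1 (Kernel reduction).** *Let $g\in\mathcal P_k$ and fix $t$. There are weights $\omega_1,\dots,\omega_t$, depending only on the regressors, such that every route satisfies*

$$\mathbb E\big[(g_t-x_{\rho(t+1)}^\top\theta)^2\,\big|\,x,\rho\big]\ \ge\ b_k\Big|\Sigma^{1/2}\Big(\sum_{s\le t}\omega_sx_{\rho(s)}-x_{\rho(t+1)}\Big)\Big|^2+c_k\sigma^2\sum_{s\le t}\omega_s^2 .$$

*If no step up to $t$ is matched, $c_k$ can be replaced by $1$.*

Apart from $b_k$ and $c_k$, the two terms are the squared bias and the variance of $\sum_s\omega_sy_s$. For the hidden start, the reduction loses nothing to leading order. Define

$$\zeta_k=\sigma\Big(\sum_{i=1}^p\sqrt{\lambda_i}\Big)\sqrt{b_k}\int_0^1\sqrt{1-(1-c_k)u}\,du=\Theta\big(k^{-(p+2)/4}\big).$$

**Theorem 2 (Sharp hidden-start floor).** *For all $k\ge1$ and $T\ge3$,*

$$\zeta_k\sqrt T-C\log T\ \le\ \mathrm{Reg}_T(\mathcal P_k)\ \le\ \Big(1+\frac{C}{\sqrt{\log T}}\Big)\zeta_k\sqrt T+C(\log T)^C .$$

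*The upper bound is attained by a member of $\mathcal P_k$ that is a polynomial of total degree at most $2k+3$ in the regressors and labels.*

**Corollary 1 (Depth law).** *For either family,*

$$C^{-1}3^{-(p+2)D/4}\sqrt T-C\log T\ \le\ \mathrm{Reg}_T(\mathcal F_D)\ \le\ C\,3^{-(p+2)D/4}\sqrt T+C(\log T)^C,$$

*where the lower bound holds for $D\ge1$ and the upper bound for $D\ge4$. For fixed $0<\gamma<1/2$, the least depth with regret at most $T^\gamma$ is $\frac{2-4\gamma}{p+2}\log_3T+O(1)$ as $T\to\infty$.*

The floor also holds when the prefix contains another task instead of noise.

**Corollary 2 (Task switch).** *Suppose that $y_s=x_s^\top\vartheta+\epsilon_s$ for $s<\tau$, where $\vartheta$ is an independent copy of $\theta$. Then $\mathrm{Reg}_T(\mathcal P_k)\ge C^{-1}\zeta_k\sqrt T-C\log^5T$ for all $k\ge1$ and $T\ge3$.*

Both families escape the hidden-start floor once they can select sharply.

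**Proposition 1 (Selective pair).** *For the hidden start, each of the following attains $\mathrm{Err}_T=O(\log T)$, and hence $O(\log T)$ regret, at constant depth:*

*(a) softmax attention with context length $T$ and widths depending only on $p$;*

*(b) an SSM with two sigmoid-gated layers, $O(\log T)$ state coordinates and convolution width $T$.*

The gates in (b) lie above the first layer, so this model is outside the first-layer-selective class of Arda et al.

**Architectural lessons.** The regret of the unselective families falls geometrically in depth, at rate $3^{-(p+2)/4}$ per layer, and no amount of width or context improves that rate. The exponent has a simple interpretation. Degree $k$ resolves signals down to size about $k^{-1/2}$. Weaker signals carry a fraction of order $k^{-(p+2)/2}$ of the prior energy, and on them the model behaves like a linear kernel. The cost of a linear kernel scales as the square root of that energy. Softmax and sigmoid gates obtain finer resolution by scaling their weights, which requires no additional layers.

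## 4 Conclusion

With a hidden start, the square-root floor extends from one layer to every fixed depth, and we have determined its dependence on depth. The matching constructions use unrestricted width. The lower bounds do not cover label-dependent transitions or normalizations such as RMSNorm.

## Appendix A. Lower bounds

We first prove the kernel reduction, then optimize the resulting kernel, and finally transfer the bound to a task switch.

### A.1 Proof of Theorem 1

**Lemma 1 (Values at the origin).** *Let $Z\sim\mathcal N(0,I_p)$. If $\deg Q\le k-1$ and $\deg P\le k$, then*
$$\mathbb EQ(Z)^2\ge c_kQ(0)^2,\qquad \mathbb EP(Z)^2\ge b_k|\nabla P(0)|^2 .$$

*Proof.* The orthonormal Hermite polynomials satisfy $\sum_nh_n(0)^2z^n=(1-z^2)^{-1/2}$ and $h_n'=\sqrt n\,h_{n-1}$. Hence $\sum_nh_n'(0)^2z^n=z(1-z^2)^{-3/2}$. For the tensor products $h_\alpha$,

$$\sum_\alpha h_\alpha(0)^2z^{|\alpha|}=(1-z^2)^{-p/2},\qquad \sum_\alpha\big(\partial_ih_\alpha(0)\big)^2z^{|\alpha|}=z(1-z^2)^{-p/2-1}.$$

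Summing coefficients through degrees $k-1$ and $k$, respectively, gives $1/c_k$ and $1/b_k$. These are the squared norms of the functionals $Q\mapsto Q(0)$ and $P\mapsto\partial_iP(0)$. This proves the first claim. The representer of $P\mapsto\partial_iP(0)$ is odd in coordinate $i$ and even in the others. These $p$ representers are therefore orthogonal, and Bessel's inequality gives the second claim. ∎

*Proof of Theorem 1.* Fix the regressors, write $g_t=f(y_{1:t})$, and set $\omega_s=\mathbb E_\epsilon\,\partial_sf(\epsilon)$. For a given route, $y_{1:t}=X\theta+\epsilon$, where $X$ has rows $x_{\rho(s)}^\top$. Put

$$P(\theta)=\mathbb E_\epsilon f(X\theta+\epsilon)-x_{\rho(t+1)}^\top\theta,\qquad Q_s(\theta)=\mathbb E_\epsilon\,\partial_sf(X\theta+\epsilon).$$

Bessel's inequality for the orthonormal family $1,\epsilon_1/\sigma,\dots,\epsilon_t/\sigma$, together with Gaussian integration by parts, gives

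$$\mathbb E_\epsilon\big(g_t-x_{\rho(t+1)}^\top\theta\big)^2\ge P(\theta)^2+\sigma^2\sum_sQ_s(\theta)^2 .$$

Here $\deg P\le k$ and $\nabla P(0)=\sum_s\omega_sx_{\rho(s)}-x_{\rho(t+1)}$. Also $\deg Q_s\le k-1$ and $Q_s(0)=\omega_s$. Apply Lemma 1 with $\theta=\Sigma^{1/2}Z$. If $X=0$, then $Q_s\equiv\omega_s$ and the factor $c_k$ is not needed. ∎

### A.2 Lower bound in Theorem 2

The next lemma is a finite-length version of the scalar bound of Arda et al.

**Lemma 2 (Scalar kernel bound).** *If $\beta,v>0$ and $u_0=1$, then*
$$\mathcal J:=\beta\sum_{a=1}^tu_a^2+v\sum_{a=1}^t(u_{a-1}-u_a)^2\ \ge\ \sqrt{\beta v}-\beta/2-v/t .$$

*Proof.* We may assume $\mathcal J\le\sqrt{\beta v}$. Some $1\le n\le t$ has $u_n^2\le\mathcal J/(\beta t)$, so $\sqrt{\beta v}\,u_n^2\le v/t$. The AM–GM inequality gives
$$\sqrt{\beta v}\,(u_{a-1}^2-u_a^2)\le v(u_{a-1}-u_a)^2+\tfrac\beta2(u_{a-1}^2+u_a^2).$$
Summing over $a\le n$ yields $\sqrt{\beta v}(1-u_n^2)\le\mathcal J+\beta/2$. ∎

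Fix $g\in\mathcal P_k$ and $t$. Let $\mathrm{err}_t$ be the $t$-th term of $\mathrm{Err}_T(g)$, which we may assume finite. Write $b=b_k$, $c=c_k$ and

$$v_t=\sigma^2(T-t+ct).$$

The *age* $a=(t-\tau+1)_+$ takes each value $1,\dots,t$ with probability $1/T$ and is otherwise $0$. Theorem 1 gives

$$T\,\mathrm{err}_t\ge b\sum_{i=1}^p\lambda_i\sum_{a=1}^t\mathbb E\Big(\sum_{t-a<s\le t}\omega_sx_{s,i}-x_{t+1,i}\Big)^2+v_t\sum_{s\le t}\mathbb E\omega_s^2 .$$

Put $K_{s,i}=\mathbb E[\omega_sx_{s,i}x_{t+1,i}]$. The variables $x_{s,i}x_{t+1,i}$, $i\le p$, are orthonormal, so $\mathbb E\omega_s^2\ge\sum_iK_{s,i}^2$. By Cauchy–Schwarz against $x_{t+1,i}$, each expectation in the first sum is at least $u_{a,i}^2$, where $u_{a,i}=1-\sum_{t-a<s\le t}K_{s,i}$. Applying Lemma 2 for each $i$ yields

$$T\,\mathrm{err}_t\ge\sum_i\Big(\sqrt{b\lambda_iv_t}-b\lambda_i/2-v_t/t\Big).$$

We have $v_t\le\sigma^2T$, and comparing a monotone sum with its integral gives

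$$\frac1T\sum_{t\le T}\sum_i\sqrt{b\lambda_iv_t}=\zeta_k\sqrt T+O(1). \tag{1}$$

Therefore, uniformly in $k$,

$$\mathrm{Err}_T(g)\ge\zeta_k\sqrt T-p\sigma^2\ln T-O(1). \tag{2}$$

Proposition 1, proved independently in §C.2, gives $\mathrm{Err}_T(g^{\rm Bayes})=O(\log T)$. The lower bound follows. ∎

### A.3 Proof of Corollary 2

Here $\mathrm{Err}_T$ is again measured against the noiseless label. Put $|u|_*=|\Sigma^{-1/2}u|$ and $\delta=\theta-\vartheta$. Since
$$|\vartheta|_*^2+|\vartheta+\delta|_*^2\le3|\vartheta|_*^2+2|\delta|_*^2,$$
the density of $(\vartheta,\delta)$ is at least $6^{-p/2}$ times that of $\mathcal N(0,\Sigma/3)\otimes\mathcal N(0,\Sigma/2)$. Under this product law, condition on $\vartheta$ and subtract its contribution from the labels and predictions. The result is a member of $\mathcal P_k$ for the hidden start with prior covariance $\Sigma/2$. By (2),
$$\mathrm{Err}_T(g)\ge6^{-p/2}2^{-1/2}\zeta_k\sqrt T-O(\log T).$$

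It remains to bound the Bayes error. Let $\bar r_n$ average the last $n$ atoms. Predict $x_{t+1}^\top\bar r_{\hat n}$, where $\hat n$ is the largest $n\le t$ such that $|\bar r_n-\bar r_{n'}|\le2\ell^2/\sqrt{n'}$ for all $n'\le n$. Suppose the current task has produced $a$ labels. By Bernstein's inequality, with probability $1-O(T^{-10})$ every $\bar r_n$ with $n\le a$ lies within $\ell^2/\sqrt n$ of that task's parameter. Then $\hat n\ge a$, and the estimation error is at most $3\ell^2/\sqrt a$. The exceptional event is negligible by Cauchy–Schwarz, and the prediction at the switch adds $O(\ell^4)$. Summing over both tasks gives $O(\log^5T)$. ∎

## Appendix B. Upper bound in Theorem 2

The construction has two parts. A core estimator attains the lower bound for all but small ages (§B.2). A cascade of polynomial gates handles the small ages with a vanishing fraction of the degree (§B.3).

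We use two classical facts. By Gaussian hypercontractivity, a degree-$d$ polynomial $V$ in Gaussian variables satisfies $\|V\|_q\le q^{d/2}\|V\|_2$ for $q\ge2$. By Chebyshev's growth bound, a polynomial of degree at most $d$ that is bounded by $1$ on $[-B,B]$ is bounded by $(2|z|/B)^d$ outside.

### B.1 Parameters and extremal polynomials

We may assume that $T$ is large. Denote the available degree by $k^*$. We may also assume $b_{k^*}T\ge1$. Otherwise we pass to the largest degree with this property, whose leading term is $O(1)$.

Put $\eta=1/\ell$. If $k^*<\ell^{13}$, let $k=k^*$. Otherwise let $k=\lfloor(1-\eta)k^*\rfloor$. In both cases $\zeta_k=(1+O(\eta))\zeta_{k^*}$. Define $j,b,c,v_t$ from $k$ as before, and let $w=\sqrt{T/b}$. Since $1/b\le w$ and $b=O(k^{-3/2})$,

$$\sqrt T\le w\le T,\qquad k\le Cw^{2/3}. \tag{3}$$

Let $A$ be a large constant. The notation $\lesssim$ hides a factor $\ell^C$ whose exponent does not depend on $A$. Set $n_i=2^i\ell^{10}$, let $J$ be maximal with $n_J\le w\ell^{-A}$, and put

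$$n=n_J,\qquad W=\lceil w\ell^A\rceil .$$

Let $\mathsf L_j^\alpha=L_j^{(\alpha)}/L_j^{(\alpha)}(0)$ be the normalized Laguerre polynomial, and let $j'=\min(j,\ell^2)$. Define

$$\phi_b(u)=\mathsf L_j^{p/2+1}\Big(\tfrac{1-\eta}2|u|_*^2\Big),\qquad \phi_c(u)=\mathsf L_{j'}^{p/2}\Big(\tfrac{1-\eta}2|u|_*^2\Big).$$

Call a polynomial $f$ *tame* if $\deg f\le k$ and $|f(u)|\le\exp((1-\eta)|u|_*^2/4)$ for all $u$.

**Lemma 3 (Extremal polynomials).** *For $Z\sim\mathcal N(0,I_p)$,*
$$\mathbb E\big[Z_i^2\,\mathsf L_j^{p/2+1}(|Z|^2/2)^2\big]=b,\qquad \mathbb E\,\mathsf L_{j'}^{p/2}(|Z|^2/2)^2\le c+O(\eta).$$
*The polynomials $\phi_b,\phi_c$ are tame. Moreover, $1-\phi_b=j|u|_*^2f_b$ and $1-\phi_c=j'|u|_*^2f_c$ for tame $f_b,f_c$.*

*Proof.* We have $L_j^{(\alpha)}=\sum_{i\le j}L_i^{(\alpha-1)}$. Under the Gamma law of shape $\alpha$, the summands are orthogonal with squared norms $\binom{i+\alpha-1}i$. These sum to $\binom{j+\alpha}j=L_j^{(\alpha)}(0)$, so $\mathsf L_j^\alpha$ has second moment $\binom{j+\alpha}j^{-1}$. Now $|Z|^2/2$ has shape $p/2$, and it has shape $p/2+1$ after weighting by $Z_i^2$. This proves the first two claims.

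The rest follows from Szegő's inequality $|\mathsf L_j^\alpha(z)|\le e^{z/2}$ for $z,\alpha\ge0$ (DLMF 18.14.8), and the identity $(\mathsf L_j^\alpha)'=-\frac j{\alpha+1}\mathsf L_{j-1}^{\alpha+1}$. ∎

### B.2 The core estimator

Fix $t$. Until §B.4, all expectations are conditional on the age $a$, and $\theta_a=\theta\mathbf 1\{a>0\}$. Define a short, a long and an old average:

$$m=\frac1n\sum_{0\le u<n}r_{t-u},\qquad M=\frac1W\sum_{0\le u<W}r_{t-u},\qquad M^-=\frac1W\sum_{W\le u<2W}r_{t-u}.$$

Set $\beta_i=\sqrt{b\lambda_i/(v_t+\eta T)}$, $\Phi=\operatorname{diag}(e^{-\beta_i})$ and $K_u=(I-\Phi)\Phi^u$. Then

$$\sigma^2\sum_u\|K_u\|_F^2\le\nu:=\frac{\sigma^2}2\sum_i\beta_i,\qquad \frac1{Cw}\le\beta_i\le\frac{C\sqrt\ell}w .$$

The exponential average, corrected for fluctuations of the design, is

$$\bar\theta=\sum_{0\le u<\min(t,W)}K_u\big[r_{t-u}-(x_{t-u}x_{t-u}^\top-I)m\big].$$

The core estimator is

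$$\theta^\sharp=\bar\theta+\big(1-\phi_b(m-M^-)\big)(m-\bar\theta)+\big(1-\phi_c(M^-)\big)(M-\bar\theta). \tag{4}$$

The first correction reduces bias after a recent start, and the second reduces variance after an old one. The prediction $x_{t+1}^\top\theta^\sharp$ has label degree at most $2j+1\le k$ and total degree at most $4j+5\le2k+3$.

**Lemma 4 (Noisy arguments).** *Let $U$ be $m-M^-$ or $M^-$.*

*(a) If $f$ is tame and $V$ is a vector of bounded-degree polynomials in $(\theta,x,\epsilon)$, then $\|f(U)V\|_{2+\eta/2}\lesssim\|V\|_2$.*

*(b) If $\mathbb E[U\mid\theta]=\theta$, then $\mathbb E[\phi_b(U)^2U_i^2]\le(1+O(\eta))b\lambda_i$ and $\mathbb E\phi_c(U)^2\le c+O(\eta)$.*

*Proof.* The vector $U$ is a weighted sum of atoms, with weights of absolute value at most $1/n$ and absolute sum at most $2$. Also $\mathbb E[U\mid\theta]=\mu\theta$ for some $\mu\in[0,1]$. Given the regressors, $U$ is a centered Gaussian vector. Apply Bernstein's inequality to the weighted sums of $x_sx_s^\top$ that determine its covariance. Outside an event of probability $Ce^{-\eta^2n/C}$, this covariance lies between $(\mu^2-\eta/4)\Sigma$ and $(1+\eta/4)\Sigma$.

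Chebyshev's bound along lines gives $|f(u)|\le2(2+2|u|_*)^k$. Hence $\|f(U)\|_8\le(Ck)^{Ck}$ by hypercontractivity. By (3) and Hölder's inequality, the exceptional event contributes at most $T^{-10}$ to $\mathbb E|f(U)|^{2+\eta}$ and to the expectations in (b).

Outside that event, use $(1+\eta/2)(1-\eta)(1+\eta/4)\le1-\eta/4$ to get
$$\mathbb E\big[|f(U)|^{2+\eta}\mid x\big]\le\mathbb Ee^{(1-\eta/4)|Z|^2/2}=(4\ell)^{p/2}.$$
Hölder's inequality and $\|V\|_{15\ell}\lesssim\|V\|_2$ prove (a).

If $\mu=1$, the conditional covariance of $\sqrt{1-\eta}\,\Sigma^{-1/2}U$ lies between $(1-2\eta)I$ and $I$. Its density is then at most $(1-2\eta)^{-p/2}$ times the standard Gaussian density. Lemma 3 proves (b). ∎

**Lemma 5 (Core error).** *At every age, $\|\theta^\sharp\|_{2+\eta/2}\lesssim1$. The error $e(a)=\mathbb E|\theta^\sharp-\theta_a|^2$ satisfies*

$$e(a)\le\begin{cases}(1+O(\eta))\,\nu,&a=0,\\ (1+O(\eta))\,b\sum_i\lambda_ie^{-2\beta_ia}+\ell^C/n,&n\le a\le W,\\ \ell^C/n,&W<a<2W,\\ (c+O(\eta))\,\nu,&a\ge2W.\end{cases}$$

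*Proof.* The moment bound follows from Lemma 4(a). Given $\theta$, the atoms are independent, so

$$\begin{gathered}\|m-\min(1,\tfrac an)\theta\|_2+\|\bar\theta-(I-\Phi^{\min(a,W)})\theta\|_2\le Cn^{-1/2},\\ \|M-\min(1,\tfrac aW)\theta\|_2+\|M^--\min(1,\tfrac{(a-W)_+}W)\theta\|_2\le CW^{-1/2}.\end{gathered} \tag{5}$$

Let $\xi=\sum_uK_ux_{t-u}\epsilon_{t-u}$, summed over $0\le u<\min(t,W)$, so that $\mathbb E|\xi|^2\le\nu$. If $a=0$ or $a\ge W$, then

$$\bar\theta-\theta_a-\xi=\sum_uK_u(x_{t-u}x_{t-u}^\top-I)(\theta_a-m)-\Phi^W\theta_a . \tag{6}$$

This has $L^2$ norm $O(\sqrt{\nu/n})$.

*Ages $a=0$ and $a\ge2W$.* Both $m-M^-$ and $m-\bar\theta$ have norm $O(n^{-1/2})$. By Lemmas 3 and 4(a), the first correction in (4) has norm $\lesssim kn^{-3/2}$. By (3), this norm is at most $\eta\sqrt\nu$. For $a=0$, the same bound holds for the second correction, and (6) gives the claim.

For $a\ge2W$, the rest of $\theta^\sharp-\theta$ equals
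$$\phi_c(M^-)(\bar\theta-\theta)+(1-\phi_c(M^-))(M-\theta).$$
Its distance from $\phi_c(M^-)\xi$ is $\lesssim\sqrt{\nu/n}+W^{-1/2}$, and hence at most $\eta\sqrt\nu$ when $A$ is large. Since $\xi$ is independent of $M^-$, Lemma 4(b) gives the claim.

*Ages $n\le a\le W$.* Put $U=m-M^-$, so that $\mathbb E[U\mid\theta]=\theta$. Then
$$\theta^\sharp-\theta=(m-\theta)+\phi_b(U)(\bar\theta-m)+(1-\phi_c(M^-))(M-\bar\theta).$$
The last term has norm $\lesssim1/W$, because $j'\le\ell^2$ and $\|M^-\|_2^2=O(1/W)$. By (5), $\|\bar\theta-m+\Phi^aU\|_2=O(n^{-1/2})$. Therefore
$$\|\theta^\sharp-\theta+\phi_b(U)\Phi^aU\|_2\lesssim n^{-1/2}.$$
Apply Lemma 4(b) and $(x+y)^2\le(1+\eta)x^2+(1+\ell)y^2$.

*Ages $W<a<2W$.* Each of $m,M,\bar\theta$ is within $O(n^{-1/2})$ of $\theta$ in $L^2$. Apply Lemma 4(a) to (4). ∎

### B.3 Small ages

If $k^*<\ell^{13}$, set $\hat\theta=\theta^\sharp$. Otherwise, let $m_i$ average the last $n_i$ atoms, and put

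$$\Delta_i=m_i-m_{i+1},\qquad\kappa_i=\min(\lfloor k/\ell^2\rfloor,n_i),\qquad\delta_i=\ell^5/\sqrt{\kappa_i}\le1 .$$

**Lemma 6 (Polynomial gates).** *There are a polynomial $\pi_i$ of degree at most $\kappa_i$ and a function $\bar\pi_i:\mathbb R^p\to[0,1]$ such that $\bar\pi_i(u)=1$ for $|u|\le\delta_i$, $\bar\pi_i(u)=0$ for $|u|\ge2\delta_i$, and at every age*
$$\|\pi_i(\Delta_i)-\bar\pi_i(\Delta_i)\|_{15\ell^2}\le2T^{-20}.$$

*Proof.* We have $|r_s|\le(1+|\theta|)(|x_s|^2+\epsilon_s^2)$. Chi-square moments therefore give $\|\Delta_i\|_q\le C\sqrt q\,(1+q/n_i)$. For $q=15\ell^2\kappa_i$, this is at most $B/4$, where $B=C'\ell^3\sqrt{\kappa_i}$ for a suitable constant $C'$.

Jackson's theorem gives an even polynomial of degree $O(B/\delta_i)$ that maps $[-B,B]$ into $[0,1]$, is at least $0.7$ for $|z|\le\delta_i$, and is at most $0.3$ for $2\delta_i\le|z|\le B$. Compose it with $z\mapsto\Pr[\mathrm{Bin}(N,z)>N/2]$, with $N=O(\ell)$, to reduce both errors to $T^{-20}$. Evaluating at $|u|$ defines $\pi_i$. Its degree is $O(B\ell/\delta_i)=O(\kappa_i/\ell)$.

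Let $\bar\pi_i=\pi_i$ for $\delta_i<|u|<2\delta_i$. The two functions differ by at most $T^{-20}$ for $|u|\le B$, and by at most $(2|u|/B)^{\kappa_i}$ outside. At $u=\Delta_i$, the latter bound has $L^{15\ell^2}$ norm at most $2^{-\kappa_i}\le T^{-20}$. ∎

With $G_i=\prod_{l=1}^i\pi_l(\Delta_l)$, define

$$\hat\theta=m_0+\sum_{i=1}^{J-1}G_i(m_i-m_{i-1})+G_J(\theta^\sharp-m_{J-1}).$$

Since $J\le\ell$, the gates add at most $\eta k$ to the label degree and $2\eta k$ to the total degree. Thus $g_t=x_{t+1}^\top\hat\theta$ belongs to $\mathcal P_{k^*}$ and has total degree at most $2k^*+3$.

**Lemma 7 (Cascade error).** *In both cases, $\hat e(a)=\mathbb E|\hat\theta-\theta_a|^2$ satisfies $\sum_{a=1}^{\min(n,t)}\hat e(a)\lesssim1+nb$. For $a=0$ and for $a>n$,*
$$\hat e(a)\le e(a)+\tfrac Cn\mathbf 1\{n<a<2n\}+T^{-5}.$$

*Proof.* If $k^*<\ell^{13}$, then $1/b\lesssim1$, and the moment bound in Lemma 5 suffices.

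Otherwise, replace each $\pi_i$ by $\bar\pi_i$. By Lemma 6 and Hölder's inequality, each $G_i$ changes by at most $(1+2T^{-20})^\ell-1$ in $L^{15\ell}$. By the moment bound in Lemma 5, $\hat\theta$ changes by at most $T^{-10}$ in $L^2$. After this replacement, $\hat\theta$ is a convex combination of $m_0,\dots,m_{J-1},\theta^\sharp$.

Consider the event that each of $m_0,\dots,m_{J+1},M^-$ is within $\ell^4/\sqrt{n'}$ of its mean given $\theta$, where $n'$ is its window length. Apply Bernstein's inequality on $\{|\theta|\le\ell^2\}$. It shows that the event fails with probability $O(\ell e^{-\ell^3})$. By the $L^{2+\eta/2}$ bound, failure contributes at most $T^{-10}$ to the error. We now work on this event.

If $a=0$ or $a\ge2n$, all gates equal $1$, and $\hat\theta=\theta^\sharp$. If $n<a<2n$, only $\theta^\sharp$ and the unbiased average $m_{J-1}$ receive weight. This proves the second claim.

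The ages $1\le a\le n_0$ contribute $\lesssim1$ in total. Suppose $n_{h-1}<a\le n_h$, where $1\le h\le J$. The gates with index at most $h-2$ equal $1$, so no $m_i$ with $i<h-2$ receives weight. Moreover, $\mathbb E[\Delta_h\mid\theta]=\frac a{2n_h}\theta$ has norm at least $|\theta|/4$. There are two cases.

- If $|\theta|\ge12\delta_h$, gate $h$ vanishes. Only unbiased averages of length at least $a/4$ receive weight, so the squared error is $\lesssim1/a$.
- If $|\theta|<12\delta_h\le12$, the arguments of $\phi_b$ and $\phi_c$ are bounded. Tameness gives $|\theta^\sharp|\le C(|m|+|M|+|\bar\theta|)$. By (5), this case contributes $\lesssim1/a+\mathbb E[|\theta|^2;\,|\theta|<12\delta_h]$.

The last expectation is $O(\delta_h^{p+2})$, which is $\lesssim b+1/a$. Summing over $a\le n$ proves the first claim. ∎

### B.4 Summing over ages

The regressor $x_{t+1}$ is independent of $(\hat\theta,\theta)$. The prediction error at age $a$ is therefore $\hat e(a)$, with an additional $\operatorname{tr}\Sigma$ when $\tau=t+1$. Lemmas 5 and 7, and $\sum_{a\ge1}e^{-2\beta a}\le1/(2\beta)$, give

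$$T\,\mathrm{err}_t\le(1+O(\eta))\sum_i\Big(\frac{v_t\beta_i}2+\frac{b\lambda_i}{2\beta_i}\Big)+O(\eta T\nu)+\ell^C\Big(1+nb+\frac Wn\Big).$$

The $i$-th summand is at most $\sqrt{b\lambda_i(v_t+\eta T)}$. We also have
$$\eta T\nu=O(\sqrt{\eta bT}),\qquad nb\le\ell^{-A}\sqrt{bT},\qquad W/n=O(\ell^{2A}).$$
For large $A$, it follows that

$$T\,\mathrm{err}_t\le\sum_i\sqrt{b\lambda_iv_t}+O(\sqrt{\eta bT})+\ell^{O(1)}.$$

Sum over $t$ using (1), and recall that $\zeta_k=\Theta(\sqrt b)$ and $\zeta_k=(1+O(\eta))\zeta_{k^*}$. Since $\mathrm{Reg}_T\le\mathrm{Err}_T$, Theorem 2 follows. ∎

## Appendix C. Architecture constructions

### C.1 Proof of Corollary 1

**Lemma 8 (Depth and degree).** *Every output of $\mathcal F_D$ has total degree at most $3^D$ in the tokens. Conversely, let $g_1,\dots,g_T$ be any polynomials of total degree less than $3^{D-1}$ in the respective histories. Both families realize this predictor at depth $D$ without count normalization.*

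*Proof.* An attention layer multiplies a bilinear score by a value. A fixed-transition layer multiplies a linear combination of bilinear writes by a query. Each at most triples the degree, and count normalization does not affect it.

For the converse, define the *base features* to be $\mathbf 1\{t>u\}$ and the coordinates of $z_{t-u}\mathbf 1\{t>u\}$, for $0\le u\le T$. The first layer computes all of them, by positional biases or by a shift-matrix transition.

Suppose that all products of $N$ base features are in the residual stream, and let $f,f',f''$ be three of them. An SSM coordinate with zero transition computes $f_tf'_tf''_t$. Attention computes it with two full-context heads, as

$$f_t\sum_{s\le t}f'_sf''_s-f_t\sum_{s\le t}f'_{s-1}f''_{s-1},\qquad f'_0=f''_0=0 .$$

The delayed features are available because each is zero or is itself a product of $N$ base features.

After $D$ layers, all products of $3^{D-1}$ base features are present. The constant $1$ is a base feature, and $\mathbf 1\{t=t_0\}$ is a difference of two. A linear readout therefore gives $\sum_{t_0}\mathbf 1\{t=t_0\}g_{t_0}$. ∎

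Apply the lower bound of Theorem 2 with $k=3^D$. Apply its upper bound with $k=3^{D-2}$, for which $2k+3<3^{D-1}$ when $D\ge4$. The estimate $\zeta_k=\Theta(k^{-(p+2)/4})$ gives both inequalities of Corollary 1. Solving $3^{-(p+2)D/4}\sqrt T=T^\gamma$ gives the depth. ∎

### C.2 Proof of Proposition 1

**The predictor.** Let $S_t=\sum_{s\le t}r_s$ and $\Gamma(u)=C_0(\sqrt{u\ell}+\ell)$. An *alarm* occurs at $t$ if $|S_{t,i}-S_{t-u,i}|>\Gamma(u)$ for some coordinate $i$ and some power of two $u<t$. Let $\hat\tau$ be the first alarm time. Predict $0$ for $t\le\hat\tau$, and afterwards predict
$$g_t=x_{t+1}^\top\frac{S_t-S_{\hat\tau}}{t-\hat\tau}.$$

For large $C_0$, Bernstein's inequality gives $\Pr(\hat\tau<\tau)\le T^{-10}$. By Cauchy–Schwarz, this event contributes $O(1)$ to $\mathrm{Err}_T$.

Now condition on $\theta$ and $\tau$. Let $u$ be the least power of two above $C_1\ell(1+|\theta|^{-2})$, and choose $i$ with $|\theta_i|\ge|\theta|/\sqrt p$. For large $C_1$, we have $\Gamma(u)\le u|\theta_i|/2$. Bernstein's inequality then gives an alarm at $\tau+u$ with probability at least $1-T^{-10}$. The expected cost before detection is thus at most
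$$|\theta|^2(u+3)=O((1+|\theta|^2)\ell).$$
On $\{\hat\tau\ge\tau\}$, the atoms after the stopping time are independent, with mean $\theta$ and variance $O(1+|\theta|^2)$. The subsequent cost is a harmonic sum of order $(1+|\theta|^2)\ell$. Averaging over $\theta$ gives $\mathrm{Err}_T=O(\log T)$.

**Polynomial operations.** Both families compute any causal convolution of a feature with one head. Convolving the constant feature gives any function of $t$. Both compute the product of two features in at most two layers, as in Lemma 8.

These operations give $S_t$. They also give $g_t$ from the flag $F_t=\mathbf 1\{t\ge\hat\tau\}$. The numerator is $\sum_{s\le t}F_{s-1}r_s$. The factor $\mathbf 1\{t>\hat\tau\}/(t-\hat\tau)$ is the convolution of $F_t-F_{t-1}$ with the sequence $(0,1,\frac12,\frac13,\dots)$. It remains to compute $F_t$, which we first do with hard selection.

**Attention.** For each coordinate and sign, use the score $\pm S_{s,i}+\mathsf p_{t-s}$ and the value $s$. Take $\mathsf p_0=0$, $\mathsf p_u=-\Gamma(u)$ for powers of two, and $\mathsf p_u=-\infty$ otherwise. The maximizer $s^*$ is almost surely unique. Let $N_t$ be the sum of $t-s^*$ over the $2p$ heads. This is a nonnegative integer, positive exactly at alarms, and $N_1=0$. A second layer with score $N_s+\frac12\mathbf 1\{s=1\}$ and value $\mathbf 1\{s>1\}$ returns $F_t$.

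**SSM.** For each of the $O(p\ell)$ signed tests, use one coordinate
$$h_t=\alpha_th_{t-1}+\mathbf 1\{t=1\},\qquad \alpha_t=\mathbf 1\big\{\Gamma(u)\pm\mathbf 1\{t>u\}(S_{t,i}-S_{t-u,i})>0\big\}.$$
It equals $1$ until that test first fires and $0$ from then on. One more such coordinate in the next layer, with gate $\mathbf 1\{\sum(1-h_t)<\frac12\}$, returns $1-F_t$.

**Finite weights.** Replace each hard maximum by a softmax and each hard gate by a sigmoid, at inverse temperature $\chi$. Replace each bias $-\infty$ by $-\chi$ before scaling. Let the inverse temperatures of the two selective layers tend to infinity in turn, starting with the lower layer. The outputs converge almost surely. The selective layers have bounded outputs, so each prediction is dominated by a fixed polynomial in the norms of the tokens. Convergence therefore also holds in $L^2$, and finite weights attain $\mathrm{Err}_T=O(\log T)$. ∎
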